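\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Req}{R_{\mathrm{eq}}}
\newcommand{\grad}{\frac{\dd\mathcal{L}}{\dd\theta}}

\title{Resonant Equilibrium Propagation Computes Exact Gradients Through Arbitrarily Large Oscillations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holomorphic equilibrium propagation (hEP) reads the exact loss gradient of an energy-based network from its response to an oscillating teaching signal.
However, the guarantee holds only for infinitely slow oscillations, and only up to the amplitude at which the nudged equilibria become singular.
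Here we remove both restrictions by giving each neuron one linear resonator tuned to the teaching frequency.
The energy, the loss and the learning rule stay the same.
We prove that the gradient is then exact on an attracting periodic orbit whose Floquet multipliers do not depend on the amplitude.
If the energy and the loss are entire, every amplitude is admissible once the frequency exceeds an explicit threshold.
For $\tanh$ networks, the admissible amplitude comes within a factor $3.5$ of the limit set by the poles of the activation, and it can exceed that of hEP by an arbitrarily large factor.
Further, circularly symmetric noise below a fixed size adds no bias.
Finally, we show that neither restriction can be removed merely by choosing another fixed teaching protocol and linear readout.
The theorem of hEP is the zero-frequency case of our result.
\end{abstract}

\section{Introduction}

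A physical network that learns by gradient descent must obtain its gradients from signals that it can produce and measure.
Equilibrium propagation (EP) \cite{scellier} does this for networks that minimize an energy.
It adds the loss to the energy with a small coefficient $\beta$, and each synapse records how the equilibrium moves.
The result is the true gradient only as $\beta\to0$, when the signal to be measured also vanishes.

Laborieux and Zenke \cite{hep} avoided this limit for holomorphic networks.
In their holomorphic EP (hEP), $\beta$ travels around a circle in the complex plane, and Cauchy's formula turns the gradient into a Fourier coefficient of local activity.

Nevertheless, their theorem is a statement about equilibria, and this limits it in three ways.
First, the equilibrium must depend holomorphically on $\beta$ on the whole disk bounded by the circle.
A single complex bifurcation therefore caps the amplitude, and in their simulations the method fails when the circle meets a region without a stable equilibrium.
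Second, the network must be at equilibrium at each instant, so the formula is exact only for an infinitely long period.
Third, the theorem does not cover noise, although noise is a principal reason to want large signals.

In this article, we show that nudged equilibria are unnecessary.
We add to each neuron a linear resonator tuned to the teaching signal.
The mean and the first harmonic of the response then take exactly their equilibrium values at every frequency.
The higher harmonics carry the singularities that limit hEP, and they are suppressed as the frequency grows.
Our main contributions are these:
\begin{itemize}
\item We prove that the learning rule of hEP is exact at finite frequency in resonant networks, and that for entire networks this holds at any prescribed amplitude (Theorem~\ref{thm:main}).
\item We show that the periodic response is attracting at a rate independent of the amplitude. At high frequency this is the relaxation rate of the free network (Lemma~\ref{lem:orbit}).
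\item We prove that under bounded circular noise the mean estimate is exactly the gradient of the noise-free network (Theorem~\ref{thm:noise}).
\item We show that the amplitude and frequency restrictions are intrinsic to the original setting (Proposition~\ref{prop:nogo}), and that our amplitude bounds are sharp up to constants (Propositions~\ref{prop:poly} and~\ref{prop:tanh}).
\end{itemize}

\section{Background and previous work}
\label{sec:background}

\paragraph{Equilibrium propagation.}
We fix an input and a target and omit them from the notation.
The network has state $s$, parameters $\theta$, energy $E(\theta,s)$ and loss $\ell(\theta,s)$.
Its total energy is $F(\theta,s,\beta)=E+\beta\ell$, and its usual dynamics are
\begin{equation}
\label{eq:flow}
\dot s=-G(s,\beta),\qquad G(s,\beta):=\partial_sF(\theta,s,\beta).
\end{equation}
We make two assumptions throughout.
First, $E$ and $\ell$ are real for real arguments, and holomorphic for parameters near $\theta$ and states in an open set $\Omega\subset\CC^n$.
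We call the network \emph{entire} if $\Omega=\CC^n$.
Second, there is a real free fixed point $s_0\in\Omega$, with $G(s_0,0)=0$, at which the Hessian $H:=\partial_sG(s_0,0)$ is positive definite.
We write $h_{\min}$ and $h_{\max}$ for its extreme eigenvalues.

The objective is $\mathcal L(\theta)=\ell(\theta,s_0(\theta))$.
Implicit differentiation and the symmetry of $H$ give
\begin{equation}
\label{eq:gradient}
\grad=\partial_\theta\ell(\theta,s_0)+\partial_s\partial_\theta E(\theta,s_0)\,v,
\qquad v:=-H^{-1}\partial_s\ell(\theta,s_0).
\end{equation}
For small $\beta$ there is a nudged equilibrium $s^*_\beta$ near $s_0$, and $v$ is its derivative at $\beta=0$.
Thus Eq.~\eqref{eq:gradient} is the derivative of $\partial_\theta F(\theta,s^*_\beta,\beta)$ at $\beta=0$ \cite{scellier}.

\paragraph{Holomorphic EP.}
Let $\Req$ be the radius of the largest disk around $0$ on which $\beta\mapsto s^*_\beta$ extends holomorphically with values in $\Omega$.
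We write the teaching signal as
\[
\beta(t)=re^{\ii\omega t},\qquad T=2\pi/\omega,
\]
and associate with any trajectory $s(\cdot)$ the estimate
\begin{equation}
\label{eq:estimate}
\hat\nabla(t):=\frac{1}{Tr}\int_t^{t+T}\partial_\theta F\big(\theta,s(\tau),\beta(\tau)\big)\,e^{-\ii\omega\tau}\,\dd\tau .
\end{equation}
Theorem~1 of \cite{hep} shows that $\hat\nabla=\dd\mathcal L/\dd\theta$ if $r<\Req$ and $s(\tau)=s^*_{\beta(\tau)}$ for all $\tau$.
The rule is local for the Hopfield energy
\begin{equation}
\label{eq:hopfield}
E=\frac12\sum_is_i^2-\frac12\sum_{i\ne j}w_{ij}\sigma(s_i)\sigma(s_j)-\sum_ib_i\sigma(s_i),
\end{equation}
since a synapse only has to demodulate the product $\sigma(s_i)\sigma(s_j)$.

\paragraph{Other work on finite teaching signals.}
Oscillating teaching signals go back to Baldi and Pineda \cite{baldi}.
Laborieux and Zenke later extended their Cauchy formula to non-symmetric networks, again assuming equilibrium along the whole path \cite{homeo}.
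Frequency propagation \cite{freq} and lock-in EP \cite{lockin} use real sinusoidal signals.
Both assume slow oscillations and retain a bias at finite amplitude.
Symmetric and multi-point finite differences raise the order of the nudging bias \cite{scaling,zucchet,chen}.
For thermal networks, Litman \cite{litman} shows that a finite nudge gives the exact gradient of a different objective, a free-energy difference.
Recurrent backpropagation \cite{almeida,pineda} and Dyadic EP \cite{scurria} use a doubled state, as we will, but their equations of motion contain the transposed Jacobian of the forces.
Our dynamics only evaluate the force $G$ itself, at a single state.

\section{Theoretical results}
\label{sec:theory}

Our main result is that Eq.~\eqref{eq:estimate} can be exact on a trajectory that is far from any equilibrium.
We first define the dynamics and study their periodic response, and then state the theorem.

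\paragraph{Derivation of resonant EP.}
We split the activity of each neuron into two components, $s=p+q$, that receive the same force:
\begin{equation}
\label{eq:resonant}
\dot p=-G\big(p+q,\beta(t)\big),\qquad
\dot q=\ii\omega q-G\big(p+q,\beta(t)\big).
\end{equation}
The component $p$ integrates the force as in Eq.~\eqref{eq:flow}, while $q$ resonates at the teaching frequency.
We borrow this device from control theory, where the internal model principle prescribes such a resonator to cancel an error at a known frequency \cite{francis}.
No connection between neurons is added.
For constant $\beta$, the fixed points are the pairs $(s,0)$ with $G(s,\beta)=0$, so the free fixed point and the objective are unchanged.
We abbreviate Eq.~\eqref{eq:resonant} as $\dot x=f(x,\beta(t))$ with $x=(p,q)$.

We look for a response $s(t)=S(\beta(t))$, where $S(z)=\sum_{k\ge0}S_kz^k$ and $S_0=s_0$.
The equation to be solved is
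\begin{equation}
\label{eq:series}
G(S(z),z)+\ii\omega\,\Lambda S(z)=0,\qquad
\Lambda S(z):=\sum_{k\ge0}\lambda_kS_kz^k,\qquad
\lambda_k:=\frac{k(k-1)}{2k-1}.
\end{equation}
For $k\ge1$, the coefficient of $z^k$ on the left is $(H+\ii\omega\lambda_k)S_k$ plus a polynomial in $S_1,\dots,S_{k-1}$.
These matrices are invertible, so there is exactly one formal solution.
The purpose of the resonator is to make $\lambda_1=0$, which gives
\begin{equation}
\label{eq:first}
S_1=v\qquad\text{for every }\omega .
\end{equation}
Let $R(\omega)$ be the radius of the largest disk around $0$ on which $S$ converges and takes values in $\Omega$.
By the identity theorem, Eq.~\eqref{eq:series} holds on this disk.
At $\omega=0$ it is the equilibrium equation, so $R(0)=\Req$.
Finally, we define $X=(P,Q)$ by
\begin{equation}
\label{eq:PQ}
P(z):=\sum_{k\ge0}\frac{k-1}{2k-1}S_kz^k,\qquad
Q(z):=\sum_{k\ge0}\frac{k}{2k-1}S_kz^k .
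\end{equation}

\begin{lemma}[Stability at every admissible amplitude]
\label{lem:orbit}
Let $\omega>0$ and $0<r<R(\omega)$.
Then $x(t)=X(\beta(t))$ is a $T$-periodic solution of Eq.~\eqref{eq:resonant}, with $s(t)=S(\beta(t))$.
Its Floquet multipliers do not depend on $r$.
They are the numbers $e^{T\mu}$ with
\[
\mu=\ii\omega/2-h\pm\sqrt{h^2-\omega^2/4},\qquad h\text{ an eigenvalue of }H .
\]
The decay rate $\gamma(\omega):=-\max\operatorname{Re}\mu$ is positive, and it equals $h_{\min}$ when $\omega\ge2h_{\max}$.
\end{lemma}

\begin{proof}
Comparing coefficients gives $P+Q=S$ and $zP'=zQ'-Q=\Lambda S$.
With Eq.~\eqref{eq:series}, this says that $\ii\omega zX'(z)=f(X(z),z)$, so $X(\beta(t))$ is a solution.

For $|z|<R(\omega)$, put $A(z)=\partial_xf(X(z),z)$ and let $\Phi_z(t)$ solve $\dot\Phi=A(ze^{\ii\omega t})\Phi$ with $\Phi_z(0)=I$.
The multipliers at amplitude $r$ are the eigenvalues of $\Phi_r(T)$.
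Rotating $z$ only shifts the origin of time, so
\[
\Phi_{ze^{\ii\omega t}}(T)=\Phi_z(t+T)\Phi_z(t)^{-1}=\Phi_z(t)\Phi_z(T)\Phi_z(t)^{-1}.
\]
The coefficients of the characteristic polynomial of $\Phi_z(T)$ are therefore constant on circles around $0$.
They are also holomorphic in $z$, hence constant on the disk.
At $z=0$ we have
\[
\Phi_0(T)=e^{TA(0)},\qquad
A(0)=\begin{pmatrix}-H&-H\\-H&\ii\omega I-H\end{pmatrix}.
\]
The blocks commute, so the eigenvalues of $A(0)$ are the roots of $(\mu+h)(\mu+h-\ii\omega)=h^2$.
With $\zeta=\mu-\ii\omega/2$ this becomes $\zeta^2+2h\zeta+\omega^2/4=0$, which gives the stated values.
Dividing by $\zeta\neq0$ and taking real parts yields $(1+\omega^2/(4|\zeta|^2))\operatorname{Re}\zeta=-2\operatorname{Re}h<0$.
If $\omega\ge2h_{\max}$, all the square roots are purely imaginary or zero, and $\operatorname{Re}\mu=-h$.
\end{proof}

We call this solution the \emph{periodic response}.
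The invariance of its multipliers is an instance of a known property of linear equations whose coefficients have a one-sided Fourier spectrum \cite{gasymov,papanicolaou}.
Here it means that the response remains attracting even when $\beta(t)$ passes through values for which Eq.~\eqref{eq:flow} has no stable equilibrium.

It remains to find out how large $R(\omega)$ is.
We compare it with
\[
R_\Omega:=\sup\{r>0:\ s_0+zv\in\Omega\text{ for all }|z|\le r\}.
\]
This radius involves no nudged equilibrium, and it is infinite for entire networks.

\begin{theorem}[Exact gradient from large teaching signals]
\label{thm:main}
Under the two assumptions of Section~\ref{sec:background}, the dynamics of Eq.~\eqref{eq:resonant} have the following properties.
\begin{enumerate}
\item[(a)] \emph{Exactness.}
Let $\omega>0$ and $0<r<R(\omega)$. On the periodic response,
\begin{equation}
\label{eq:exact}
\grad=\frac{1}{Tr}\int_0^{T}\partial_\theta F\big(\theta,s(t),\beta(t)\big)\,e^{-\ii\omega t}\,\dd t .
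\end{equation}
Every trajectory that starts close enough to $X(r)$ satisfies $\hat\nabla(t)=\dd\mathcal L/\dd\theta+O(e^{-\gamma't})$ for each $\gamma'<\gamma(\omega)$.

\item[(b)] \emph{Large amplitudes.}
Let $0<r<R_\Omega$ and fix any norm on $\CC^n$.
Choose $\rho>0$ such that
\[
K:=\{(s,z):\ |z|\le r,\ \|s-s_0-zv\|\le2\rho\}\subset\Omega\times\CC,
\]
and let $M=\max_K\|G\|$.
If $\omega>3M/\rho$, then $r<R(\omega)$ and
\begin{equation}
\label{eq:harmonics}
\max_{|z|\le r}\|S(z)-s_0-zv\|\le\frac{3M}{2\omega}.
\end{equation}
In particular, $\liminf_{\omega\to\infty}R(\omega)\ge R_\Omega$.

\item[(c)] \emph{No free phase.}
Let the network be entire, let $r>0$ be arbitrary, and let $B$ be a compact subset of the basin of attraction of $s_0$ under Eq.~\eqref{eq:flow} with $\beta=0$.
For all sufficiently large $\omega$, every trajectory with $p(0)\in B$ and $q(0)=0$ converges to the periodic response and satisfies the error bound in (a).

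\item[(d)] \emph{Arbitrary frequencies.}
We have $\inf_{\omega\ge0}R(\omega)>0$.
Moreover, let $r<\Req$ and suppose that $s^*_z$ is linearly stable under Eq.~\eqref{eq:flow} for all $|z|\le r$.
Then $r<R(\omega)$ for all small $\omega$, and $\max_{|z|\le r}\|S(z)-s^*_z\|=O(\omega)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof.
Eq.~\eqref{eq:exact} has no error term in either $r$ or $\omega$.
The higher harmonics bounded in Eq.~\eqref{eq:harmonics} are present in the activity, but they do not contribute to the readout.
By (d), the theorem of \cite{hep} is recovered as $\omega\to0$ whenever its equilibria are stable.
By (b), fast oscillations replace the limit $\Req$ with $R_\Omega$.

\paragraph{Exactness in the presence of noise.}
Next, we perturb the dynamics to
\begin{equation}
\label{eq:noisy}
\dot x=f(x,\beta(t))+\xi(t,x).
\end{equation}
Fix an open neighborhood $V$ of the periodic orbit.
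We call $\xi$ a \emph{circular noise of size $\varepsilon$} if it is a jointly measurable random field on $[0,\infty)\times V$, holomorphic in $x$ and bounded in norm by $\varepsilon$, such that $e^{\ii\varphi}\xi$ has the same law as $\xi$ for every real $\varphi$.
Only one global phase is involved, so the noise may be strongly correlated across time and neurons.
Examples are bounded additive noise with a uniformly random phase, and frozen weight errors with such a phase, which need not be symmetric.

\begin{theorem}[No bias from circular noise]
\label{thm:noise}
Let $\omega>0$ and $0<r<R(\omega)$.
There are $\varepsilon_0,\delta>0$ such that, for every circular noise of size $\varepsilon_0$ and every deterministic initial state within $\delta$ of $X(r)$, the solution of Eq.~\eqref{eq:noisy} exists for all $t\ge0$ and its estimate $\hat\nabla^{\xi}$ satisfies
\[
\mathbb E\,\hat\nabla^{\xi}(t)=\hat\nabla^{0}(t)\qquad\text{for all }t\ge0 .
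\]
Here $\hat\nabla^0$ is the noise-free estimate from the same initial state.
In particular, $\mathbb E\,\hat\nabla^{\xi}(t)$ converges exponentially to $\dd\mathcal L/\dd\theta$, and equals it at all times if $x(0)=X(r)$.
\end{theorem}

The proof, in Appendix~\ref{app:noise}, applies the classical mean value property to the global phase of the noise.

\paragraph{Limits of the original dynamics.}
One might hope to obtain Theorem~\ref{thm:main} without resonators, by choosing another waveform or another linear filter at the synapse.
This is impossible even for one neuron, if the protocol does not depend on the network.

\begin{proposition}[Amplitude and frequency barriers]
\label{prop:nogo}
Let $E=hs^2/2-bs$, with $\theta=(h,b)$ evaluated at $b=0$, and let $J\subset(0,\infty)$ be a nonempty open interval.
\begin{enumerate}
\item[(a)] Let $\ell=(s-1)^2/2$ and $J\subset(0,r)$.
No finite complex measure $\nu$ on $\{|\beta|\ge r\}$ satisfies $\int\partial_\theta F(\theta,s^*_\beta,\beta)\,\dd\nu(\beta)=\dd\mathcal L/\dd\theta$ for all $h\in J$.
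\item[(b)] Let $\ell=-s$, let $\beta(t)$ be any bounded measurable periodic complex signal, and let $s(t)$ be the periodic solution of Eq.~\eqref{eq:flow}.
No finite complex measure $\nu$ on one period satisfies $\int\partial_\theta F(\theta,s(t),\beta(t))\,\dd\nu(t)=\dd\mathcal L/\dd\theta$ for all $h\in J$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:nogo}.

\section{Worked examples}
\label{sec:examples}

We now compare the admissible amplitudes of hEP and resonant EP in three classes of networks.
All comparisons are analytical.

\paragraph{Linear networks admit every amplitude at every frequency.}
If $E$ and $\ell$ are quadratic in $s$, Eq.~\eqref{eq:series} reads $(H+\ii\omega\lambda_k)S_k=-\partial_s^2\ell\,S_{k-1}$ for $k\ge2$.
Since $\lambda_k\to\infty$, we get $R(\omega)=\infty$ for every $\omega>0$.
For comparison, take $E=s^2/2-bs$ at $b=0$ and $\ell=(s-1)^2/2$, so that $\dd\mathcal L/\dd b=-1$.
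Here $s^*_\beta=\beta/(1+\beta)$ and $\Req=1$.
For $r>1$ the equilibrium is unstable on part of the circle, and the hEP integral is
\[
-\frac{1}{2\pi\ii}\oint_{|\beta|=r}\frac{\dd\beta}{\beta(1+\beta)}=0 .
\]
The resonant network is stable and returns $-1$ for all $r$ and $\omega$.

\paragraph{Entire networks trade frequency for amplitude.}
Theorem~\ref{thm:main} allows any amplitude for the Hopfield energy of Eq.~\eqref{eq:hopfield} with a squared loss and an entire activation, such as the sigmoidal function $\operatorname{erf}$.
In the maximum norm with $\rho=1$, the threshold $3M/\rho$ is bounded in terms of $r$, $\sigma$, $\max_i\sum_j|w_{ij}|$, and the largest entries of $b$, $s_0$, $v$ and the target.
It has no further dependence on the number of neurons.
For polynomial forces we can determine the trade-off.

\begin{proposition}[Sharp growth of the amplitude]
\label{prop:poly}
If $\Omega=\CC^n$ and $G$ is a polynomial of degree $d\ge2$ in $(s,\beta)$, there is $c>0$ such that $R(\omega)\ge c\,\omega^{1/(d-1)}$ for all large $\omega$.
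For the scalar force $G=s+s^d-\beta$ with $s_0=0$, we also have $R(\omega)\le11\,\omega^{1/(d-1)}$ for all $\omega\ge1$.
\end{proposition}

\paragraph{Sigmoid networks are limited only by their poles.}
Now take $\sigma=\tanh$ in Eq.~\eqref{eq:hopfield}, a squared loss, and the pole-free domain $\Omega=(\CC\setminus(\ii\pi/2+\ii\pi\mathbb Z))^n$.
Then
\[
R_\Omega=\min_i\frac{\sqrt{s_{0,i}^2+\pi^2/4}}{|v_i|}.
\]
So if $v\neq0$, Theorem~\ref{thm:main} lets the most responsive neuron oscillate with any amplitude below $\pi/2$, whatever the size or the conditioning of the network.

\begin{proposition}[Near-optimal amplitude for $\tanh$ networks]
\label{prop:tanh}
In such a network, every holomorphic map from $\{|z|<r\}$ to $\Omega$ with value $s_0$ and derivative $v$ at $0$ has $r\le3.5\,R_\Omega$.
In particular, $R(\omega)\le3.5\,R_\Omega$ for all $\omega\ge0$.
On the other hand, $\Req/R_\Omega$ can be arbitrarily small, even with two neurons.
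\end{proposition}

Both propositions are proved in Appendix~\ref{app:examples}.

\section{Discussion}

We have shown that the exact gradient formula of Laborieux and Zenke \cite{hep} does not need nudged equilibria.
It needs a response that is holomorphic in the teaching signal and whose first two Taylor coefficients are correct.
One integrator and one resonator per neuron enforce these two coefficients at every frequency.
The frequency is then free to suppress the other coefficients, and this is what permits large amplitudes.

The construction also connects hEP with recurrent backpropagation \cite{almeida,pineda}.
After demodulating $q$ and averaging over a period, Eq.~\eqref{eq:resonant} becomes the free dynamics together with their adjoint equation (Eq.~\eqref{eq:averaged}).
Averaging alone would leave an error of order $1/\omega$, whereas Theorem~\ref{thm:main} shows that the error in the gradient is zero.

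The symmetry of $H$ is essential only in Eq.~\eqref{eq:gradient}.
Our existence and stability proofs apply to any holomorphic force whose Jacobian at $s_0$ has eigenvalues with positive real part.
The first harmonic of the activity is then exactly $r\,\dd s^*_\beta/\dd\beta|_{\beta=0}$, the quantity that generalized hEP obtains adiabatically \cite{homeo}.
Turning it into a true gradient still requires a correction for asymmetry, such as that of Scurria et al.\ \cite{scurria}.

Several limitations remain.
Like hEP, our method uses complex states and holomorphic nonlinearities.
It also doubles the state of each neuron and assumes exactly tuned, lossless resonators.
Large oscillations require a large dynamic range, and our frequency threshold grows quickly with $r$ for activations such as $\operatorname{erf}$.
Outside the setting of Theorem~\ref{thm:main}(c), we prove only local attraction.
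Theorem~\ref{thm:noise} does not cover real-valued or unbounded noise.
Finally, we have not run training experiments, so the practical benefit on benchmarks or hardware remains to be measured.

\appendix

\section{Theoretical proofs}

\subsection{Analytical background}
\label{app:background}

We use the following standard facts.

\paragraph{Differential equations.}
Suppose that a vector field is measurable in time, locally bounded, and holomorphic in the state and in a parameter.
Then its solutions depend holomorphically on the parameter, as Picard iteration shows.
We also use the Floquet--Lyapunov theorem \cite[Chapters 3 and 13]{coddington}.
Suppose that a $T$-periodic solution of a smooth $T$-periodic system has all its multipliers of modulus at most $e^{-\gamma T}$, with $\gamma>0$.
Then, for $0<\gamma'<\gamma$, the linearized propagator from time $\tau$ to time $t\ge\tau$ has norm at most $Ce^{-\gamma'(t-\tau)}$, and nearby solutions approach the periodic one as $O(e^{-\gamma't})$.

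\paragraph{The theorems of Koebe and Landau.}
If $\phi$ is holomorphic and injective on $\{|z|<r\}$, its image contains the open disk of radius $r|\phi'(0)|/4$ around $\phi(0)$ (Koebe).
If $\phi$ is holomorphic on the unit disk and omits $0$ and $1$, the sharp form of Landau's theorem \cite{hempel} states that
\begin{equation}
\label{eq:landau}
|\phi'(0)|\le2|\phi(0)|\Big(\big|\log|\phi(0)|\big|+a_0\Big),\qquad
a_0=\frac{\Gamma(1/4)^4}{4\pi^2}<4.38 .
\end{equation}

\paragraph{Two bounded operators.}
Fix $r>0$.
Let $\mathcal A_j$ be the Banach space of continuous maps $\{|z|\le r\}\to\CC^n$ that are holomorphic in the interior and vanish to order at least $j$ at $0$, with the supremum norm.
By the Schwarz lemma, $\|g(tz)\|\le t^j\|g\|$ for $g\in\mathcal A_j$ and $0\le t\le1$.
Since $1/\lambda_k=1/k+1/(k-1)$ for $k\ge2$, the inverse of $\Lambda$ on $\mathcal A_2$ is
\begin{equation}
\label{eq:inverse}
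\Lambda^{-1}g(z)=\int_0^1g(tz)\,(t^{-1}+t^{-2})\,\dd t,\qquad\text{so that}\quad\|\Lambda^{-1}\|\le\frac32 .
\end{equation}
Let $\mathcal Q$ multiply the $k$-th Taylor coefficient by $k/(2k-1)$, so that $Q=\mathcal QS$ in Eq.~\eqref{eq:PQ}.
On $\mathcal A_1$ we have
\begin{equation}
\label{eq:Qop}
\mathcal Qg(z)=\frac12g(z)+\frac12\int_0^1g(t^2z)\,t^{-2}\,\dd t,\qquad\text{so that}\quad\|\mathcal Q\|\le1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of (a)]
The function $z\mapsto\partial_\theta F(\theta,S(z),z)$ is holomorphic for $|z|<R(\omega)$.
By Lemma~\ref{lem:orbit} and Cauchy's formula, the right-hand side of Eq.~\eqref{eq:exact} is its derivative at $0$.
This step is the one used in \cite{hep}, with $S(z)$ in place of $s^*_z$.
The derivative equals
\[
\partial_\theta\ell(\theta,s_0)+\partial_s\partial_\theta E(\theta,s_0)\,S_1,
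\]
which is $\dd\mathcal L/\dd\theta$ by Eqs.~\eqref{eq:first} and~\eqref{eq:gradient}.
By periodicity, every window of length $T$ gives the same value.
By Lemma~\ref{lem:orbit} and the Floquet--Lyapunov theorem, nearby trajectories approach the periodic response as $O(e^{-\gamma't})$.
The error bound follows because $\partial_\theta F$ is Lipschitz near the orbit.
\end{proof}

\begin{proof}[Proof of (b)]
For $U\in\mathcal A_2$ with $\|U\|\le\rho$, set
\[
g_U(z)=G\big(s_0+zv+U(z),z\big).
\]
Then $g_U(0)=0$ and $g_U'(0)=Hv+\partial_s\ell(\theta,s_0)=0$.
Hence $g_U\in\mathcal A_2$, and $\|g_U\|\le M$.
Cauchy's estimate gives $\|\partial_sG(s,z)\|\le M/\rho$ whenever $|z|\le r$ and $\|s-s_0-zv\|\le\rho$.
Therefore $\|g_U-g_{\tilde U}\|\le(M/\rho)\|U-\tilde U\|$.

Consider the map $U\mapsto-(\ii\omega)^{-1}\Lambda^{-1}g_U$ on the closed ball of radius $\rho$ in $\mathcal A_2$.
By Eq.~\eqref{eq:inverse}, its values have norm at most $3M/(2\omega)<\rho/2$, and its Lipschitz constant is at most $3M/(2\omega\rho)<1/2$.
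It therefore has a fixed point $U$, with $\|U\|\le3M/(2\omega)$.
The function $s_0+zv+U(z)$ takes values in $\Omega$ and solves Eq.~\eqref{eq:series}.
By uniqueness of the formal solution, its Taylor series is $S$.
This proves $R(\omega)\ge r$ and Eq.~\eqref{eq:harmonics}.
The inclusion $K\subset\Omega\times\CC$ and the strict inequality $\omega>3M/\rho$ persist when $r$ is slightly increased, so in fact $R(\omega)>r$.
\end{proof}

\begin{proof}[Proof of (c)]
By (b), $r<R(\omega)$ for large $\omega$.
We use the classical method of averaging \cite{sanders}.
Put $c=q/\beta(t)$ and $y=(p,c)$.
Then Eq.~\eqref{eq:resonant} becomes $\dot y=g(y,\omega t)$, where
\[
g(y,\varphi)=-\big(G(p+zc,z),\ z^{-1}G(p+zc,z)\big),\qquad z=re^{\ii\varphi}.
\]
The function $g$ does not depend on $\omega$.
Since $G$ is entire, Cauchy's formula gives its mean over $\varphi$:
\begin{equation}
\label{eq:averaged}
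\bar g(y)=-\big(G(p,0),\ \partial_sG(p,0)\,c+\partial_s\ell(\theta,p)\big).
\end{equation}
The point $y^*=(s_0,v)$ is a zero of $\bar g$.
The Jacobian there is block triangular, with both diagonal blocks equal to $-H$.
Hence there are a Hermitian inner product, a closed ball $D$ around $y^*$ and a constant $\kappa>0$ such that
\[
\operatorname{Re}\langle y-y',\bar g(y)-\bar g(y')\rangle\le-2\kappa\|y-y'\|^2\qquad(y,y'\in D).
\]

Every solution of $\dot y=\bar g(y)$ starting in $B\times\{0\}$ converges to $y^*$.
Indeed, $p$ follows the free dynamics and tends to $s_0$.
Then $c$ solves a linear equation whose matrix tends to $-H$ and whose forcing tends to $-\partial_s\ell(\theta,s_0)$, so $c\to v$.
Let $D'$ be the open ball concentric with $D$ and of half its radius.
It is forward invariant for the averaged flow.
By compactness of $B$, there is a time $t_0$ at which all these solutions lie in $D'$, and up to that time they stay in a compact set.

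Let $W(y,\varphi)=\int_0^\varphi(g(y,\psi)-\bar g(y))\,\dd\psi$, which is periodic in $\varphi$.
Fix a large ball that contains this compact set and $D$ in its interior.
For large $\omega$, the substitution $y=\tilde y+\omega^{-1}W(\tilde y,\omega t)$ is a change of variables on this ball, equal to the identity at $t=0$.
It gives
\[
\dot{\tilde y}=\big(I+\omega^{-1}\partial_yW\big)^{-1}\Big(\bar g(\tilde y)+g(\tilde y+\omega^{-1}W,\omega t)-g(\tilde y,\omega t)\Big)=\bar g(\tilde y)+O(1/\omega).
\]
The error bound is uniform in $t$ and also holds for the first derivatives in $\tilde y$.
For large $\omega$, Gr\"onwall's inequality therefore gives $\tilde y(t_0)\in D$ for all the initial states considered.
Moreover, $D$ is forward invariant, and any two solutions in $D$ approach each other at rate $\kappa$.

Finally, write $S=s_0+zv+U$.
On the periodic response, $p=s_0+(U-\mathcal QU)(\beta)$ and $c=v+(\mathcal QU)(\beta)/\beta$.
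By Eqs.~\eqref{eq:harmonics} and~\eqref{eq:Qop}, this solution stays within $O(1/\omega)$ of $y^*$, so it lies in $D$ in the new variables.
All the trajectories considered converge to it, and the bound in (a) applies once they are close.
\end{proof}

\begin{proof}[Proof of (d)]
For the first claim we use Cauchy's method of majorants, in the Euclidean norm.
There is $m>0$ such that $\|(H+\ii\tau)^{-1}\|\le1/m$ for all real $\tau$.
Near $(y,z)=(0,0)$ we can write
\[
G(s_0+y,z)-Hy=\sum_{(j,l)\in\mathcal I}z^jG_{jl}(y,\dots,y),\qquad
\mathcal I=\mathbb Z_{\ge0}^2\setminus\{(0,0),(0,1)\},
\]
where $G_{jl}$ is $l$-linear and has norm at most $C^{j+l+1}$ for some constant $C$.
By the implicit function theorem, the scalar equation
\[
m\eta=\sum_{(j,l)\in\mathcal I}C^{j+l+1}z^j\eta^l
\]
has a convergent solution $\eta(z)=\sum_{k\ge1}\eta_kz^k$.
Comparing its recursion with that of Eq.~\eqref{eq:series} gives $\|S_k\|\le\eta_k$ by induction on $k\geq1$.
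Since $\eta$ does not depend on $\omega$ and $\eta(0)=0$, there is a fixed disk on which $S$ converges and stays in $\Omega$ for every $\omega\ge0$.

For the second claim, put $H(z)=\partial_sG(s^*_z,z)$.
By assumption, its eigenvalues have positive real part for $|z|\le r$.
The identity $2\lambda_k=k-k/(2k-1)$ turns Eq.~\eqref{eq:series} into $\ii\omega zS'+2G(S,z)=\ii\omega\mathcal QS$.
Setting $S=s^*+U$ with $U\in\mathcal A_1$, we obtain
\begin{equation}
\label{eq:slow}
\ii\omega zU'+2H(z)U=\ii\omega g_0+\ii\omega\mathcal QU-2N(U),
\end{equation}
where $g_0=\mathcal Qs^*-z\,\partial_zs^*\in\mathcal A_1$ and $N(U)(z)=G(s^*_z+U(z),z)-H(z)U(z)$.
On a small ball of radius $\rho$ in $\mathcal A_1$, the map $N$ has size $O(\rho^2)$ and Lipschitz constant $O(\rho)$.

We invert the left-hand side by the usual argument for slowly varying systems \cite{coppel}.
Let $Y(z)$ be the positive definite solution of $H(z)^\dagger Y+YH(z)=I$, where $\dagger$ denotes the conjugate transpose.
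It is a smooth function on the closed disk.
Along a solution of $\dot y=-2H(ze^{\ii\omega t})y$, and for small $\omega$,
\[
\frac{\dd}{\dd t}\,y^\dagger Y(ze^{\ii\omega t})y=\big(-2+O(\omega)\big)\|y\|^2\le-\|y\|^2 .
\]
The propagator of this equation thus satisfies $\|\Psi_z(t,\tau)\|\le Ce^{-\kappa(t-\tau)}$ for $t\geq\tau$, with $C,\kappa>0$ independent of $z$ and of small $\omega$.
It follows that
\[
\mathcal Rg(z):=\int_{-\infty}^0\Psi_z(0,\tau)\,g(ze^{\ii\omega\tau})\,\dd\tau
\]
defines an operator on $\mathcal A_1$ of norm at most $C/\kappa$.
The function $U=\mathcal Rg$ satisfies $U(ze^{\ii\omega t})=\int_{-\infty}^t\Psi_z(t,\tau)g(ze^{\ii\omega\tau})\,\dd\tau$.
Differentiating at $t=0$ gives $\ii\omega zU'+2H(z)U=g$.

Take $\rho=C'\omega$ with a fixed $C'>2C\|g_0\|/\kappa$.
For small $\omega$, the map
\[
U\mapsto\mathcal R\big(\ii\omega g_0+\ii\omega\mathcal QU-2N(U)\big)
\]
preserves the ball of radius $\rho$ and has Lipschitz constant $O(\omega)$.
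Its fixed point solves Eq.~\eqref{eq:slow}, and $s^*+U$ takes values in $\Omega$.
By formal uniqueness, $S=s^*+U$.
Hence $R(\omega)\ge r$ and $\|S-s^*\|=O(\omega)$.
The hypotheses persist for a slightly larger radius, which gives $R(\omega)>r$ for small $\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}
\label{app:noise}

\begin{proof}
Fix $0<\gamma'<\gamma(\omega)$, and let $C\ge1$ be the constant in the Floquet--Lyapunov bound.
Fix a realization of $\xi$ and replace it by $\zeta\xi$, where $\zeta\in\CC$ and $|\zeta|<2$.
The deviation $y=x-X(\beta(t))$ satisfies
\[
\dot y=A(\beta(t))\,y+N(t,y)+\zeta\xi(t,x),
\]
where $\|N(t,y)\|\le C_1\|y\|^2$ for small $y$.
Choose $\rho>0$ such that this bound holds for $\|y\|\le\rho$, the closed $\rho$-neighborhood of the orbit lies in $V$ and in the domain of $f$, and $CC_1\rho/\gamma'\le1/4$.
Set $\delta=\rho/(4C)$ and $\varepsilon_0=\gamma'\rho/(8C)$.
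As long as $\|y\|\le\rho$, variation of constants gives
\[
\|y(t)\|\le C\delta+\frac{C}{\gamma'}\big(C_1\rho^2+2\varepsilon_0\big)\le\frac{3\rho}{4}.
\]
So the solution exists and stays in this neighborhood for all $t\ge0$ and all $|\zeta|<2$.

The solution is holomorphic in $\zeta$, and therefore so is $\hat\nabla^{\zeta\xi}(t)$.
The mean value property gives, for every realization,
\[
\hat\nabla^0(t)=\frac1{2\pi}\int_0^{2\pi}\hat\nabla^{e^{\ii\varphi}\xi}(t)\,\dd\varphi .
\]
The integrand is bounded uniformly over realizations, so we may take expectations under the integral.
By circularity, each $\varphi$ contributes $\mathbb E\,\hat\nabla^\xi(t)$.
The remaining claims follow from Theorem~\ref{thm:main}(a), after reducing $\delta$ if necessary.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nogo}}
\label{app:nogo}

\begin{proof}
In both parts $s_0=b/h$, $\partial_bF=-s$ and $\partial_hF=s^2/2$.
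At $b=0$, both losses give $\partial_b\mathcal L=-1/h$ and $\partial_h\mathcal L=0$.

(a) The unique equilibrium is $s^*_\beta=\beta/(h+\beta)$.
Exactness in the $b$-component would mean
\[
h\int\frac{\beta}{h+\beta}\,\dd\nu(\beta)=1\qquad(h\in J).
\]
For complex $|h|<r$ the integrand is bounded by $(1-|h|/r)^{-1}$, so the left-hand side is holomorphic on that disk.
By the identity theorem it equals $1$ on the whole disk, which is false at $h=0$.

(b) The periodic solution is $s_h(t)=\int_0^\infty e^{-h\tau}\beta(t-\tau)\,\dd\tau$, which is holomorphic in $h$ for $\operatorname{Re}h>0$.
Exactness would mean
\[
\int hs_h\,\dd\nu=1,\qquad\int(hs_h)^2\,\dd\nu=0
\]
for $h\in J$, and hence for all $h>0$.
If $T$ is the period of $\beta$, then
\[
hs_h(t)=\frac{h}{1-e^{-hT}}\int_0^Te^{-h\tau}\beta(t-\tau)\,\dd\tau .
\]
As $h\downarrow0$, this converges uniformly to the time average $\beta_0$ of $\beta$.
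Writing $\nu_0=\int\dd\nu$, we obtain $\beta_0\nu_0=1$ and $\beta_0^2\nu_0=0$, a contradiction.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:poly} and~\ref{prop:tanh}}
\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Apply Theorem~\ref{thm:main}(b) with $\rho=r\ge1$.
Then $M\le Cr^d$, so $R(\omega)>r$ whenever $\omega>3Cr^{d-1}$.
This gives the lower bound.

For $G=s+s^d-\beta$ we have $S_0=0$ and $S_1=1$, and Eq.~\eqref{eq:series} reads
\[
S(z)^d=-\sum_{k\ge2}(1+\ii\omega\lambda_k)S_kz^k .
\]
Let $m(\rho)=(\sum_k|S_k|^2\rho^{2k})^{1/2}\ge\rho$ be the root mean square of $S$ on the circle $|z|=\rho$.
For $\omega\ge1$, $k\ge2$ and $\delta>0$, we have
\[
|1+\ii\omega\lambda_k|\le1+\omega k/2\le\omega k\le\omega e^{k\delta}/\delta .
\]
Jensen's inequality and Parseval's identity then give
\[
m(\rho)^d\le\frac{\omega}{\delta}\,m(\rho e^\delta)\qquad\text{whenever }\rho e^\delta<R(\omega).
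\]
Suppose that $0<e\rho_0<R(\omega)$, and set $m_j=m(\rho_0\exp(1-2^{-j}))$ for $j\geq0$.
This sequence is bounded and satisfies $m_j^d\le2^{j+1}\omega\,m_{j+1}$.
Iterating, we find
\[
\log\rho_0\le\log m_0\le\sum_{j\ge0}\frac{\log\omega+(j+1)\log2}{d^{\,j+1}}\le\frac{\log\omega}{d-1}+2\log2 .
\]
Hence $R(\omega)\le4e\,\omega^{1/(d-1)}<11\,\omega^{1/(d-1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tanh}]
Let $Z$ be such a holomorphic map.
For each coordinate $i$, the function $\phi(\zeta)=-\exp(2Z_i(r\zeta))$ omits $0$ and $1$ on the unit disk.
Eq.~\eqref{eq:landau} and the Cauchy--Schwarz inequality give
\[
r|v_i|\le2|s_{0,i}|+a_0\le\sqrt{4+4a_0^2/\pi^2}\,\sqrt{s_{0,i}^2+\pi^2/4}\le3.5\sqrt{s_{0,i}^2+\pi^2/4}.
\]
Thus $r\le3.5R_\Omega$.
By Eq.~\eqref{eq:first}, this applies to $S$ at every frequency.

For the last claim, let $0<m<1$ and take
\[
E=\tfrac12(s_1^2+s_2^2)-(1-m)\tanh s_1\tanh s_2,\qquad
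\ell=\tfrac12(s_1-1)^2+\tfrac12(s_2-1)^2 .
\]
The free fixed point is $0$, the eigenvalues of $H$ are $m$ and $2-m$, and $v=(1,1)/m$.
So $R_\Omega=\pi m/2$.
By symmetry and local uniqueness, $s^*_\beta=(y(\beta),y(\beta))$ for $|\beta|<\Req$, where
\[
\psi_m(y(\beta))=\beta\,(1-y(\beta)),\qquad\psi_m(y):=y-(1-m)\frac{\tanh y}{\cosh^2y}.
\]
Since $\psi_m(1)>0$, the function $y(\beta)$ omits the value $1$.
Hence $\chi_m(y(\beta))=\beta$, with $\chi_m(y)=\psi_m(y)/(1-y)$.
It follows that $y(\cdot)$ is injective and omits every zero of $\chi_m'$.

At $m=0$ we have $\chi_0(y)=\frac43y^3+O(y^4)$.
By Hurwitz's theorem, $\chi_m'$ therefore has a zero $y_m$ with $y_m\to0$ as $m\to0$.
Since $y(0)=0$ and $y'(0)=1/m$, Koebe's theorem gives $\Req\le4m|y_m|$.
Consequently $\Req/R_\Omega\le8|y_m|/\pi\to0$.
\end{proof}

\end{document}
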